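\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Optimal Low Rank Approximation for Smoothing Splines\\
from Finitely Many Pre-selected Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first $K$ eigenfunctions give a best rank $K$ approximation of a smoothing
spline. In practice they are replaced by combinations of representers at $N$
pre-selected points. We study how large $N$ must be for this replacement to lose
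nothing. For every model and design, $N$ greedily chosen points reproduce the
smoother to within $\df/(N+1)$ in spectral norm, where $\df$ is its degrees of
freedom. Once $N$ passes an explicit threshold, the span of the representers
contains an exactly optimal space of rank $K$. For eigenvalues
$\delta_k\sim ck^{-r}$ the threshold is asymptotic to
$K\pi(r-1)^{1/r-1}/\sin(\pi/r)$, and this constant is best possible. For thin
plate splines of order $m$ in $d$ variables we prove a lower bound over all point
sets: as $K\to\infty$, the least possible $N/K$ is $d/(2m-d)$, up to an additive
term of the order of its logarithm. Points on a lattice need a ratio that is
exponential in $d$.
\end{abstract}

\section{Introduction}

Smoothing splines treat curves, surfaces and indirect observations within one
theory, that of reproducing kernel Hilbert spaces (RKHS) (Wahba 1990). A general
purpose fit to $n$ observations takes $O(n^3)$ operations. Large data sets are
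therefore fitted in a subspace of small dimension, and the choice of this subspace
decides how much accuracy is lost.

Two kinds of subspace are in common use. Kim and Gu (2004) and Ma, Huang and Zhang
(2015) use a subset of the representers, which are cheap to evaluate. F.~Bach
(2013) and Alaoui and Mahoney (2015) analyze random subsets for kernel ridge
regression. Wood (2003) and P.~Bach (2026) truncate an eigendecomposition.
Eigenspaces attain the $n$-width (Santin and Schaback 2016), but they are rarely
available in closed form. Xu and Wang (2019) combine the two ideas. They build $K$
approximate eigenfunctions from the representers at $N$ pre-selected points, store
them, and fit a linear mixed effect model. Their analysis recovers the optimal
accuracy in the limit $N\to\infty$, while their simulations succeed with $N=100$
and $K=50$. This raises the question of how many points one eigenfunction is worth.

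For totally positive kernels on an interval, Melkman and Micchelli (1978) showed
that the answer is one; see Yang and Zhang (2026) for recent univariate results.
For general kernels, Dolbeault, Krieg and Ullrich (2023) showed that a bounded
number suffices when the eigenvalues decay polynomially. Chkifa, Dolbeault, Krieg
and Ullrich (2026) made this constructive and reduced the constants, and Cai, Xu
and Xu (2023) gave bounds for the corresponding matrix problem. Hinrichs, Krieg,
Novak and Vyb\'iral (2022) proved lower bounds of the correct order for kernels
with slowly decaying eigenvalues. These upper and lower bounds agree only up to
constant factors, so they do not determine the ratio $N/K$.

In this paper we let $N(K)$ be the least number of points from which an exactly
optimal rank $K$ approximation can be built. We first bound $N(K)$, for every model
and design, in terms of the degrees of freedom of the smoother. We then show that,
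for polynomially decaying eigenvalues, this bound is asymptotically the best that
the eigenvalues allow. Our main result concerns thin plate and Mat\'ern splines of
order $m$ in $d$ variables. For them we prove that $N(K)/K$ is asymptotically
$d/(2m-d)$, up to a logarithmic term. At the lowest admissible integer order, one
eigenfunction is thus worth about $d$ optimally placed knots when $d$ is large and
odd, and about $d/2$ when $d$ is large and even. The lower bound rests on a new
interpolation inequality that holds for arbitrary point sets. Finally, we show that
grid points, the natural extension of the choice made by Xu and Wang (2019), are
exponentially less efficient.

Section \ref{sec:general} describes the approximation and bounds its error.
Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:grid} compares the
selected points with grids and other lattices. All proofs are in the appendices.

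\section{Low Rank Approximation from Pre-selected Points}\label{sec:general}

Section \ref{sec:model} fixes the model and the measure of error. Section
\ref{sec:trunc} describes the truncation, and Section \ref{sec:bounds} bounds the
number of points that it needs.

\subsection{Smoothing spline and its approximation error}\label{sec:model}

Let $\CH=\CH_0\oplus\CH_1$ be a separable RKHS of measurable functions on $\CX$.
The space $\CH_0$ has dimension $p\ge0$, the space $\CH_1$ has reproducing kernel
(RK) $R_1$, and the penalty is $J(f)=\Vert P_1f\Vert^2$, where $P_1$ projects onto
$\CH_1$. The design is a probability measure $\mu$ on $\CX$, and
$\Vert\cdot\Vert_2$ is the norm of $L_2(\mu)$. We assume that
$\int R_1(x,x)\,d\mu<\infty$ and that $\CH_0$ embeds injectively in $L_2(\mu)$.

For $y\in L_2(\mu)$ and $\lambda>0$, let $A(\lambda)y$ be the minimizer over $\CH$
of
\begin{equation}\label{pls}
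\Vert y-f\Vert_2^2+\lambda J(f),
\end{equation}
regarded as an element of $L_2(\mu)$. When $\mu$ is the empirical measure of the
design points, $A(\lambda)$ is the smoother matrix. Observations through bounded
linear functionals $\CL_x$ are covered by reading $\CL_xf$ for $f(x)$ throughout
this section.

Let $\Pi$ be the orthogonal projection of $L_2(\mu)$ onto $\CH_0$. Let
$\delta_1\ge\delta_2\ge\cdots$ be the eigenvalues of the quadratic form
$\Vert f-\Pi f\Vert_2^2$ on $\CH_1$. They are the eigenvalues of $R_1$ when $p=0$,
and the reciprocals of the positive Demmler--Reinsch eigenvalues in general. The
degrees of freedom are
\[
\df(\lambda)=\tr A(\lambda)=p+\sum_{k}\frac{\delta_k}{\delta_k+\lambda}.
\]
For a finite dimensional subspace $V\subset\CH_1$, let $A_V(\lambda)$ be the
smoother obtained by minimizing \eqref{pls} over $\CH_0\oplus V$, and put
\[
e(V)=\sup\{\Vert f-\Pi f\Vert_2^2:\ f\in\CH_1,\ f\perp V,\ \Vert f\Vert\le1\}.
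\]
For an empirical design, $ne(V)$ is the spectral norm of the error in the kernel
matrix after $\CH_0$ has been projected out. It controls the fitted values for all
responses and all smoothing parameters.

\begin{proposition}\label{prop:smoother}
In the operator norm of $L_2(\mu)$,
\[
\Vert A(\lambda)-A_V(\lambda)\Vert\le\frac{e(V)}{e(V)+\lambda},\qquad
\lim_{\lambda\to\infty}\lambda\Vert A(\lambda)-A_V(\lambda)\Vert=e(V).
\]
\end{proposition}

By the Eckart--Young theorem, no operator of rank $p+K$ is closer to $A(\lambda)$
than $\delta_{K+1}/(\delta_{K+1}+\lambda)$. We call $V$ \emph{optimal of rank $K$}
if $\dim V\le K$ and $e(V)=\delta_{K+1}$. By Proposition \ref{prop:smoother}, a
space of dimension at most $K$ is optimal exactly when $A_V(\lambda)$ is a best
rank $p+K$ approximation of $A(\lambda)$ for every $\lambda$. The leading
eigenspace is optimal, but it is not the only optimal space.

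\subsection{Truncation within a span of representers}\label{sec:trunc}

For pre-selected points $S=\{s_1,\ldots,s_N\}$, let
\[
V_S=\Big\{\sum_{j=1}^Nc_jR_1(\cdot,s_j):\ \sum_{j=1}^Nc_j\phi(s_j)=0
\text{ for all }\phi\in\CH_0\Big\}.
\]
Then $\CH_0\oplus V_S$ is the usual space of splines with knots $S$. An element of
$\CH_1$ is orthogonal to $V_S$ exactly when it agrees on $S$ with an element of
$\CH_0$. Hence
\begin{equation}\label{eS}
e(V_S)=\sup\{\Vert f-\Pi f\Vert_2^2:\ f\in\CH,\ f=0\text{ on }S,\ J(f)\le1\}.
\end{equation}

To reduce a finite dimensional space $W\subset\CH_1$ to rank $K$, fix
$t>\max\{\delta_{K+1},e(W)\}$ and consider the quadratic form
\begin{equation}\label{schur}
q_t(g)=\min_{f\in g+W^\perp}\big\{t\Vert f\Vert^2-\Vert f-\Pi f\Vert_2^2\big\},
\qquad g\in W,
\end{equation}
where the orthogonal complement is taken in $\CH_1$. Let $V_t$ be the span of the
eigenvectors of $q_t$ with negative eigenvalues. For $W=V_S$ this is an
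eigenproblem of size at most $N$. It takes the place of the eigendecomposition of
$\{R_1(s_i,s_j)\}$ in Xu and Wang (2019).

\begin{proposition}\label{prop:trunc}
We have $\dim V_t\le K$ and $e(V_t)\le t$. Consequently
\[
\min\{e(V):\ V\subset W,\ \dim V\le K\}=\max\{\delta_{K+1},e(W)\}.
\]
\end{proposition}

For matrices this identity is known (Sou and Rantzer 2012; Kacham and Woodruff
2021). Let $N(K)$ be the least size of a set $S$ for which $V_S$ contains an
optimal space of rank $K$. Proposition \ref{prop:trunc} gives
\begin{equation}\label{NK}
N(K)=\min\{|S|:\ e(V_S)\le\delta_{K+1}\}.
\end{equation}

\subsection{Error bounds}\label{sec:bounds}

For $r>1$ define
\[
\rho(r)=\frac{\pi\,(r-1)^{1/r-1}}{\sin(\pi/r)} .
\]
For example, $\rho(2)=\pi$, and $\rho(r)\to1$ as $r\to\infty$.

\begin{theorem}\label{thm:upper}
(a) For every $\lambda>0$ and every integer $N\ge0$ with $N+1>\df(\lambda)$, there
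is a set $S$ of at most $N$ points such that
\[
e(V_S)\le\frac{\lambda\df(\lambda)}{N+1-\df(\lambda)},\qquad
\Vert A(\lambda)-A_{V_S}(\lambda)\Vert\le\frac{\df(\lambda)}{N+1}.
\]
(b) If $\delta_{K+1}>0$, then
$N(K)\le\inf_{\lambda>0}(1+\lambda/\delta_{K+1})\df(\lambda)$.

\noindent(c) If $\delta_k\sim ck^{-r}$ with $c>0$ and $r>1$, then
$\limsup_{K\to\infty}N(K)/K\le\rho(r)$.
\end{theorem}

Appendix A contains the proofs of the two propositions and of Theorem
\ref{thm:upper}.

\medskip
\noindent\textbf{Remarks:}
\begin{enumerate}
\item The theorem needs no bound on the eigenfunctions and no regularity of the
design. The points can be taken in any set of full $\mu$-measure, and hence among
the design points when $\mu$ is empirical.
\item The points are chosen one at a time, by a one-sided form of the barrier
method of Batson, Spielman and Srivastava (2012). For a finite design with $p=0$,
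the first bound in (a) can also be derived by applying a barrier estimate to
Theorem 1.3 of Cai, Xu and Xu (2023).
\item Applying Proposition \ref{prop:trunc} repeatedly gives nested subspaces of
$V_S$ that are optimal of ranks $K,K-1,\ldots,1$. One stored $N\times K$ matrix of
coefficients therefore serves all these ranks and all $\lambda$.
\item Evaluating the stored basis at $n$ points takes $O(nNK)$ operations. Finding
the points and coefficients requires resolvents of the integral operator. This is
done once for a given model and $\mu$, and we make no claim about its cost.
\end{enumerate}

\section{The Least Number of Pre-selected Points}\label{sec:lower}

\subsection{General kernels}

The constant in Theorem \ref{thm:upper}(c) cannot be lowered for any rate of
decay.

\begin{theorem}\label{thm:sharp}
For every $r>1$ there is a model with $p=0$, a bounded kernel and eigenvalues
$\delta_k=k^{-r}$, for which $\limsup_{K\to\infty}N(K)/K=\rho(r)$.
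\end{theorem}

The proof is in Appendix B. When $p=0$, the quantity
$g_N^2=\inf_{|S|\le N}e(V_S)$ is the square of the $N$th sampling number. The two
proofs show that the largest possible value of $\limsup_N g_N^2/\delta_N$, over all
kernels with $\delta_k\sim ck^{-r}$, is exactly $\rho(r)^r$. For such eigenvalues
this is the sharp form of the theorem of Dolbeault, Krieg and Ullrich (2023).

\subsection{Thin plate and Mat\'ern splines}\label{sec:tps}

The kernel in Theorem \ref{thm:sharp} is built from random rotations. We now show
that the standard multivariate splines attain the same bound, to first order, when
$r$ is close to one.

Let $\CX=\RR^d$, let $\omega$ be the volume of the unit ball, and let
$m\ge(d+1)/2$ and $r=2m/d$. Write $e_\eta(x)=\exp(2\pi i\,\eta\cdot x)$ and
$f=\int\hat f(\eta)e_\eta\,d\eta$. We consider the penalties given on the Sobolev
space $H^m(\RR^d)$ by
\[
J(f)=\omega^r\int(\theta^2+|\eta|^2)^m|\hat f(\eta)|^2\,d\eta .
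\]
The factor $\omega^r$ is a normalization and does not affect $N(K)$. For
$\theta>0$ this is the Mat\'ern model of smoothness $m-d/2$, with $p=0$. For
$\theta=0$ we take $m$ to be an integer, and obtain the thin plate spline, with
$\CH_0$ the polynomials of degree less than $m$.

Let $\mu$ be carried by a bounded Lipschitz domain $\Omega$, with a density $w$
that is continuous and positive on $\overline\Omega$. Weyl's law for these models
(Widom 1963; Birman and Solomyak 1980) states that
\begin{equation}\label{weyl}
\delta_k\sim(c_\mu/k)^r,\qquad c_\mu=\int_\Omega w^{1/r}dx .
\end{equation}

\begin{theorem}\label{thm:tps}
There is an absolute constant $C$ such that, for every model and design above and
with $D=d/(2m-d)$,
\[
D-C\log(2+D)\le\liminf_{K\to\infty}\frac{N(K)}{K}
\le\limsup_{K\to\infty}\frac{N(K)}{K}\le D+C\log(2+D).
\]
\end{theorem}

The proof is in Appendix C.

\medskip
\noindent\textbf{Remarks:}
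\begin{enumerate}
\item The lower bound holds for all point sets. The points may cluster, adapt to
the design density, or lie outside $\Omega$.
\item The ratio of the two bounds tends to one whenever $2m/d\to1$. This includes
thin plate splines of the lowest admissible order, and Mat\'ern kernels of any
fixed smoothness at least $1/2$, as $d\to\infty$. In these cases the greedy points
of Theorem \ref{thm:upper} are optimal to first order, and the advantage of
eigenfunctions over representers grows linearly with $d$.
\item By \eqref{eS}, a lower bound needs a smooth function that vanishes on $S$. We
subtract from a plane wave an interpolant of it. Lemma \ref{lem:interp} shows that,
for any $S$, some plane wave on a given frequency sphere has an interpolant of
small norm. When the sphere is replaced by the single frequency zero, that lemma
reduces to the Schur product inequality of Vyb\'iral (2020) for stationary kernels.
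That inequality underlies the lower bounds of Hinrichs et al.\ (2022).
\item The limit $K\to\infty$ is taken with $m$ and $d$ fixed. The theorem does not
identify the exact limiting ratio in a fixed dimension. We also do not know whether
the ratio tends to $\rho(r)$ when $d\to\infty$ with $r$ fixed.
\end{enumerate}

\section{Comparison with Grid Points}\label{sec:grid}

Fix a lattice in $\RR^d$, and let $\Delta$ be the sphere packing density of its
dual. Define $N_{\rm lat}(K)$ as in \eqref{NK}, but allow only sets $S$ that are
the intersection of $\Omega$ with a dilated and translated copy of the lattice.

\begin{proposition}\label{prop:grid}
For the models of Section \ref{sec:tps},
$\liminf_{K\to\infty}N_{\rm lat}(K)/K\ge1/\Delta$.
\end{proposition}

The proof is in Appendix D. For the cubic grid, $1/\Delta=2^d/\omega$. For every
lattice, $1/\Delta\ge2^{(0.599+o(1))d}$ (Kabatiansky and Levenshtein 1978), whereas
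the greedy points need a ratio of at most $O(d)$. Moreover, the best packing
density is less than one when $d\ge2$, while $\rho(r)\to1$ as $r\to\infty$. So in
each dimension $d\ge2$ the greedy points beat every lattice once $m$ is large.

Table \ref{tab} evaluates the two formulas for thin plate splines of the lowest
admissible order. In the smallest dimensions the bounds do not show that a grid is
worse. In the listed dimensions from six on, they do.

\begin{table}[ht]
\centering
\caption{Asymptotic number of points per eigenfunction when
$m=\lfloor d/2\rfloor+1$.}\label{tab}
\begin{tabular}{lrrrrrrr}
\toprule
Dimension $d$ & 2 & 3 & 4 & 6 & 8 & 10 & 20\\
\midrule
Greedy points, upper bound $\rho(2m/d)$ & 3.14 & 5.85 & 4.57 & 5.85 & 7.05 & 8.22 & 13.7\\
Cubic grid, lower bound $2^d/\omega$ & 1.27 & 1.91 & 3.24 & 12.4 & 63.1 & 402 & $4.06\times10^7$\\
\bottomrule
\end{tabular}
\end{table}

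\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with
statistical guarantees. \emph{Advances in Neural Information Processing Systems} 28.

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to
Random Matrices}. Cambridge University Press.

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations.
\emph{Conference on Learning Theory}.

Bach, P. (2026). Truly optimal low rank thin plate spline smoothing using a
truncated Demmler--Reinsch basis. arXiv:2609.30046.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.} 41.

Birman, M. Sh. and Solomyak, M. Z. (1980). \emph{Quantitative Analysis in Sobolev
Imbedding Theorems and Applications to Spectral Theory}. American Mathematical
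Society.

Cai, J.-F., Xu, Z. and Xu, Z. (2023). Interlacing polynomial method for the column
subset selection problem. arXiv:2303.07984.

Chkifa, A., Dolbeault, M., Krieg, D. and Ullrich, M. (2026). Constructive
discretization and approximation in reproducing kernel Hilbert spaces.
arXiv:2602.18719.

Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure
on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264.

Dolbeault, M., Krieg, D. and Ullrich, M. (2023). A sharp upper bound for sampling
numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63.

Hinrichs, A., Krieg, D., Novak, E. and Vyb\'iral, J. (2022). Lower bounds for
integration and recovery in $L_2$. \emph{J. Complexity} 72.

Kabatiansky, G. A. and Levenshtein, V. I. (1978). Bounds for packings on a sphere
and in space. \emph{Probl. Inf. Transm.} 14.

Kacham, P. and Woodruff, D. P. (2021). Reduced-rank regression with operator norm
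error. \emph{Conference on Learning Theory}.

Kim, Y.-J. and Gu, C. (2004). Smoothing spline Gaussian regression: more scalable
computation via efficient approximation. \emph{J. R. Stat. Soc.} B 66.

Ma, P., Huang, J. Z. and Zhang, N. (2015). Efficient computation of smoothing
splines via adaptive basis sampling. \emph{Biometrika} 102.

Melkman, A. A. and Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$
$n$-width. \emph{Illinois J. Math.} 22.

Nica, A. and Speicher, R. (1996). On the multiplication of free $N$-tuples of
noncommutative random variables. \emph{Amer. J. Math.} 118.

Santin, G. and Schaback, R. (2016). Approximation of eigenfunctions in kernel-based
spaces. \emph{Adv. Comput. Math.} 42.

Sou, K. C. and Rantzer, A. (2012). On generalized matrix approximation problem in
the spectral norm. \emph{Linear Algebra Appl.} 436.

Steutel, F. W. and van Harn, K. (2004). \emph{Infinite Divisibility of Probability
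Distributions on the Real Line}. Marcel Dekker.

Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications.
\emph{Adv. Math.} 368.

Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral
equations. \emph{Trans. Amer. Math. Soc.} 109.

Wood, S. N. (2003). Thin plate regression splines. \emph{J. R. Stat. Soc.} B 65.

Xu, D. and Wang, Y. (2019). Low rank approximation for smoothing spline via
eigensystem truncation. arXiv:1911.10434.

Yang, P. and Zhang, Z. (2026). How good are spline spaces for the Kolmogorov
$n$-width of a Sobolev ball? arXiv:2611.10371.

\endgroup

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Proposition \ref{prop:smoother}]
Define $E:\CH_1\to L_2(\mu)$ by $Ef=f-\Pi f$. Put $T=EE^*$ and $T_V=EP_VE^*$, where
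$P_V$ projects onto $V$. Then $T-T_V$ is positive semidefinite with norm $e=e(V)$.
Solving the two least squares problems gives
\[
A(\lambda)-A_V(\lambda)=\lambda(T_V+\lambda)^{-1}-\lambda(T+\lambda)^{-1}.
\]
Inversion reverses the order of positive operators, so
\[
0\le A(\lambda)-A_V(\lambda)\le\lambda(T_V+\lambda)^{-1}-\lambda(T_V+e+\lambda)^{-1}
\le\frac{e}{e+\lambda}.
\]
The limit follows from
$\lambda\{A(\lambda)-A_V(\lambda)\}=\lambda^2(T_V+\lambda)^{-1}(T-T_V)(T+\lambda)^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trunc}]
Let $q(f)=t\Vert f\Vert^2-\Vert f-\Pi f\Vert_2^2$. Since $t>e(W)$, this form is
coercive on $W^\perp$. The minimizer in \eqref{schur} therefore exists, and it is
an injective linear function of $g$. Hence $q$ is negative definite on a space of
dimension $\dim V_t$. Since $t>\delta_{K+1}$, the min-max principle gives
$\dim V_t\le K$. If $f\perp V_t$, then $P_Wf\perp V_t$, and so
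$q(f)\ge q_t(P_Wf)\ge0$. Thus $e(V_t)\le t$.

The subspaces of $W$ of dimension at most $K$ form a compact set on which $e$ is
continuous. The minimum is therefore attained, and it is at most
$\max\{\delta_{K+1},e(W)\}$. The reverse inequality follows from $V\subset W$ and
the min-max principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Put $\tau=\lambda\df(\lambda)$, which we may assume to be positive, and
\[
q_j(f)=J(f)+(1/\lambda-j/\tau)\Vert f\Vert_2^2,\qquad
Z_j=\{f\in\CH:f(s_1)=\cdots=f(s_j)=0\}.
\]
We choose the points so that the following holds for each $j$: on $Z_j$ the form
$q_j$ defines a norm equivalent to that of $\CH$, and the eigenvalues $g_i$ of
$\Vert\cdot\Vert_2^2$ relative to $q_j$ satisfy $\sum g_i\le\tau$.

For $j=0$, write $f=\Pi f+(f_1-\Pi f_1)$ with $f_1=P_1f$. This shows that the norms
are equivalent. It also shows that the eigenvalues are $\lambda$, repeated $p$
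times, and the numbers $\lambda\delta_k/(\delta_k+\lambda)$. Their sum is $\tau$.

Suppose that the statement holds for $j$ and that at least two of the $g_i$ are
positive. Then $\max g_i<\tau$, so $q_{j+1}$ also defines an equivalent norm on
$Z_j$. The eigenvalues relative to this norm are $b_i=g_i/(1-g_i/\tau)$. Let $B$ be
the RK of $(Z_j,q_{j+1})$. We have $\int B(s,s)\,d\mu=\sum b_i$ and
$\iint B^2\,d\mu\,d\mu=\sum b_i^2$. Hence, on a set of points $s$ of positive
measure,
\[
B(s,s)>0\quad\text{and}\quad
\frac{\int B(x,s)^2d\mu(x)}{B(s,s)}\ge\frac{\sum b_i^2}{\sum b_i}.
\]
Take such a point as $s_{j+1}$. The RK of $(Z_{j+1},q_{j+1})$ is
$B(x,z)-B(x,s)B(s,z)/B(s,s)$, whose trace is at most
$\sum b_i-\sum b_i^2/\sum b_i$. Since $g_i=b_i/(1+b_i/\tau)$, the Cauchy--Schwarz
inequality gives
\[
\Big(\sum b_i\Big)^2\le\sum g_i\sum b_i(1+b_i/\tau)\le\tau\sum b_i+\sum b_i^2 .
\]
So the new trace is at most $\tau$, which completes the step. If at most one $g_i$
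is positive, we instead apply the same choice of point with $q_j$ in place of
$q_{j+1}$, unless the trace is already zero. Then $\Vert f\Vert_2=0$ for every $f$
vanishing at the chosen points, and we may stop.

After $N$ steps, $\Vert f\Vert_2^2\le\tau q_N(f)$ on $Z_N$, which reads
\[
\{N+1-\df(\lambda)\}\Vert f\Vert_2^2\le\lambda\df(\lambda)J(f).
\]
The first bound follows from \eqref{eS}, and the second from Proposition
\ref{prop:smoother}.

(b) Take $N+1=\lceil(1+\lambda/\delta_{K+1})\df(\lambda)\rceil$ in (a). Then
$e(V_S)\le\delta_{K+1}$, and \eqref{NK} applies.

(c) For $t>0$ and $0<L\le\infty$ let
\begin{equation}\label{ML}
M_L(t)=\int_0^L\frac{dx}{x^r+t},\qquad\text{so that}\qquad
M_\infty(t)=\frac{(\pi/r)\,t^{1/r-1}}{\sin(\pi/r)} .
\end{equation}
With $\lambda=\delta_{K+1}/t$, dominated convergence gives
$\df(\lambda)/K\to tM_\infty(t)$. By (b),
$\limsup N(K)/K\le(1+t)M_\infty(t)$. The right side is smallest at $t=r-1$, where
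it equals $\rho(r)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

We use two facts about a Haar distributed matrix $U\in SO(n)$.

\begin{enumerate}
\item[(F1)] Let $\Lambda_n$ be uniformly bounded diagonal matrices whose spectral
distributions converge to $\nu_0$. Take a principal submatrix of $U\Lambda_nU^\top$
of size $(a+o(1))n$, where $0<a<1$. Its expected spectral distribution converges to
a law $\nu$, and the $R$-transforms satisfy $R_\nu(z)=R_{\nu_0}(az)$ (Nica and
Speicher 1996; Collins and \'Sniady 2006). Here $R_\nu(z)+1/z$ is the inverse
function, near infinity, of $\int(z-x)^{-1}d\nu(x)$.
\item[(F2)] If $F$ is $\ell$-Lipschitz in the Frobenius norm, then
$P(|F(U)-\EE F(U)|\ge u)\le2\exp(-cnu^2/\ell^2)$ with an absolute constant $c>0$
(Anderson, Guionnet and Zeitouni 2010, Section 4.4).
\end{enumerate}

\begin{lemma}\label{lem:block}
Fix $0<\rho'<\rho(r)$ and an integer $k_0\ge0$. There is an integer $L>\rho'$ such
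that, for all large $K$, some symmetric matrix with eigenvalues $(k/K)^r$,
$k_0<k\le LK$, has the following property. Every principal submatrix obtained by
deleting $\lfloor\rho'K\rfloor$ indices has an eigenvalue less than one.
\end{lemma}

\begin{proof}
The function $M_L$ in \eqref{ML} decreases in $t$, and $tM_L(t)$ increases. Also
$M_\infty(t)\to\infty$ as $t\to0$, $tM_\infty(t)\to\infty$ as $t\to\infty$, and
$M_L\to M_\infty$ locally uniformly as $L\to\infty$. We can therefore fix
$L>\rho'$ with
\begin{equation}\label{chooseL}
\inf_{t>0}(1+t)M_L(t)>\rho'.
\end{equation}
Let $n=LK-k_0$, and let $\Lambda_n$ be diagonal with the stated eigenvalues. Then
(F1) applies with $a=1-\rho'/L$, where $\nu_0$ is the law of $x^r$ for $x$ uniform
on $[0,L]$. Put $G(z)=(L-\rho')\int(x-z)^{-1}d\nu(x)$. The identity between the
$R$-transforms says that, for all sufficiently negative $z$,
\begin{equation}\label{subord}
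G(z)=M_L(t(z)),\qquad t(z)=\rho'/G(z)-z .
\end{equation}

We claim that $\nu([0,1))>0$. Otherwise $G$ is positive and analytic on
$(-\infty,1)$, and \eqref{subord} continues to hold as $z$ increases, for as long
as $t(z)>0$. Since $M_L(0+)=\infty$ and $G$ is finite, $t(z)$ cannot reach zero at
any $z<1$. So for $0<z<1$,
\[
\rho'=(z+t(z))M_L(t(z))\ge z\inf_{t>0}(1+t)M_L(t).
\]
Letting $z\to1$ contradicts \eqref{chooseL}.

Fix a set of deleted indices. Let $H$ be the corresponding submatrix of
$U\Lambda_nU^\top$, and let $F(U)=\tr(I-H)_+$. By the claim, $\EE F\ge c_1n$ for
large $K$, where $c_1>0$ does not depend on the set. By the Hoffman--Wielandt
inequality, $F$ is $2L^r\sqrt n$-Lipschitz. So (F2) gives
$P(F=0)\le2\exp(-c_2n^2)$. There are at most $2^n$ sets, and hence some $U$ has
$F>0$ for all of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\rho_j$ increase to $\rho(r)$. Apply Lemma \ref{lem:block} successively with
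$\rho'=\rho_j$, taking for $k_0$ the last index already used and choosing
$K=K_j>k_0$. Let $H_j$ be the resulting matrices. Let $T$ be the block diagonal
operator on $\ell_2(\mathbb N)$ with blocks $K_j^{-r}H_j^{-1}$. Its eigenvalues are
$k^{-r}$, $k\ge1$.

On $\CX=\mathbb N$ put $\mu_i=T_{ii}/\tr T$ and
$R_1(i,i')=T_{ii'}/\sqrt{\mu_i\mu_{i'}}$. This kernel has constant diagonal and
eigenvalues $k^{-r}$. With $v_i=\sqrt{\mu_i}f(i)$ we have
$\Vert f\Vert_2^2=v^\top v$ and $J(f)=v^\top T^{-1}v$.

If $|S|\le\rho_jK_j$, the lemma gives a function supported in block $j$ that
vanishes on $S$ and has $J(f)<K_j^r\Vert f\Vert_2^2$. Then
$e(V_S)>K_j^{-r}>\delta_{K_j+1}$. Hence $N(K_j)>\rho_jK_j$. Theorem
\ref{thm:upper}(c) supplies the matching upper bound.
\end{proof}

\section{Proof of Theorem \ref{thm:tps}}

Put $\alpha=m-d/2\ge1/2$ and $\eps=r-1=2\alpha/d=1/D$. Note that $1/d\le\eps$. The
letter $C$ denotes absolute constants.

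\begin{lemma}\label{lem:interp}
Let $\sigma$ be a probability measure on $\RR^d$, let $\gamma$ be an even, positive
and bounded probability density, and let $\kappa=\sigma*\gamma*\gamma$. For every
finite set $S\subset\RR^d$ there are a point $\xi$ in the support of $\sigma$ and a
function $u$ with $\hat u\in L_1$ such that
\[
u=e_\xi\ \text{ on }S,\qquad\int\frac{|\hat u(\eta)|^2}{\kappa(\eta)}\,d\eta\le|S| .
\]
\end{lemma}

\begin{proof}
Let $q=\sigma*\gamma$, let $z(\eta)=(e_\eta(s))_{s\in S}$, and let
$G=\int z(\eta)z(\eta)^*q(\eta)\,d\eta$. This matrix is positive definite because
$q>0$. For $t\in\RR^d$ define $\hat v_t(\eta)=q(\eta)z(\eta)^*G^{-1}z(t)$. Then
$v_t=e_t$ on $S$, and
\[
\ell(t):=\int\frac{|\hat v_t|^2}{q}=z(t)^*G^{-1}z(t),\qquad
\int\ell(t)q(t)\,dt=\tr(G^{-1}G)=|S| .
\]
For every $\zeta$, the function $e_{-\zeta}v_{\xi+\zeta}$ agrees with $e_\xi$ on
$S$. So does its average $u_\xi$ over $\zeta$, given by
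\[
\hat u_\xi(\eta)=\int\hat v_{\xi+\zeta}(\eta+\zeta)\gamma(\zeta)\,d\zeta .
\]
The integrals converge absolutely, since $|\hat v_t|/q$ is bounded uniformly in
$t$. As $\gamma$ is even, $\int q(\eta+\zeta)\gamma(\zeta)\,d\zeta=\kappa(\eta)$.
The Cauchy--Schwarz inequality therefore gives
\[
\frac{|\hat u_\xi(\eta)|^2}{\kappa(\eta)}
\le\int\frac{|\hat v_{\xi+\zeta}(\eta+\zeta)|^2}{q(\eta+\zeta)}\gamma(\zeta)\,d\zeta .
\]
Integrating in $\eta$, we get
$\int|\hat u_\xi|^2/\kappa\le\int\ell(\xi+\zeta)\gamma(\zeta)\,d\zeta$. The average
of the right side over $\xi\sim\sigma$ is $\int\ell q=|S|$, so some $\xi$ has the
required property.
\end{proof}

The next lemma chooses $\gamma$ so that $\kappa$ has almost the shape of the tail
of the spectral density, and is very small on the support of $\sigma$.

\begin{lemma}\label{lem:weight}
Let $\sigma$ be the uniform law on the unit sphere. There is an absolute constant
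$\eps_0>0$ such that, if $\eps\le\eps_0$, then $\gamma$ can be chosen in Lemma
\ref{lem:interp} so that $\kappa$ is radial and continuous, and
\begin{align}
\omega\kappa(\eta)&\le a\min\{1,|\eta|^{-2m}\}\quad\text{for all }\eta,\label{k1}\\
\omega\kappa(\eta)&\le6\eps^5\quad\text{for }|\eta|=1,\label{k2}
\end{align}
where $a\le\eps\{1+C\eps\log(1/\eps)\}$.
\end{lemma}

\begin{proof}
Throughout, $\eps_0$ is taken small enough. In particular $d\ge3$. Put
\[
t_0=\frac{512\log(1/\eps)}{d}\le1,\qquad\beta=(\alpha+1)(1+10\eps),\qquad
c=(\beta-1)(1+t_0)^{\beta-1},\qquad a=\frac{2c}{d-2}.
\]
Since $\alpha\ge1/2$, we have $\beta-1\le\alpha(1+30\eps)\le2\alpha$. Also
$2\alpha t_0=512\,\eps\log(1/\eps)$ and $d/(d-2)\le1/(1-2\eps)$. These give the
stated bound on $a$, and so $a\le2\eps$.

Let $T$ have density $c(1+t)^{-\beta}$ on $(t_0,\infty)$. The density of $T-t_0$ is
completely monotone. Every such law is infinitely divisible, by the Goldie--Steutel
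theorem (Steutel and van Harn 2004). Hence $T$ has the law of $T_1+T_2$, with
$T_1,T_2\ge t_0/2$ independent and identically distributed.

Let $B_t$ be an independent Brownian motion in $\RR^d$ with covariance $(t/d)I$,
and let $\gamma$ be the density of $B_{T_1}$. It is radial, positive, bounded and
continuous. Then $\kappa$ is the density of $X_T$, where $X_t=X_0+B_t$ and
$X_0\sim\sigma$ is independent of the rest. By Newton's theorem, this Brownian
motion, started uniformly on the sphere of radius $h$, has total occupation density
\begin{equation}\label{green}
\frac{2\max\{h,|\eta|\}^{2-d}}{(d-2)\,\omega}.
\end{equation}
The density of $T$ is at most $c$, so $\omega\kappa\le a$ everywhere.

\emph{Decay.} Let $h>1$, and let $\tau$ be the first time at which $|X_t|=h$. By
rotation invariance, $X_\tau$ is uniform on that sphere and independent of $\tau$.
After time $\tau$ the density of $T$ is at most $c(1+\tau)^{-\beta}$. The strong
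Markov property and \eqref{green} give
\begin{equation}\label{markov}
\omega\kappa(\eta)\le a|\eta|^{2-d}\,\EE(1+\tau)^{-\beta},\qquad|\eta|>h .
\end{equation}

Put $y=h^2$ and $Y_t=|X_t|^2$. The generator of $Y$ is
$\partial_Y+(2Y/d)\partial_Y^2$. For $x>0$ let $z=(x/y)(1+2x/d)$. Then
$\exp(xY_t/y-zt)$, stopped at $\tau$, is a bounded supermartingale. Hence
$\EE e^{-z\tau}\le e^{-x+x/y}$. Insert this in
$(1+\tau)^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty z^{\beta-1}e^{-z(1+\tau)}dz$ and
change the variable from $z$ to $x$. The result is
$\EE(1+\tau)^{-\beta}\le y^{-\beta}F(1/y)$, where
\[
F(v)=\frac1{\Gamma(\beta)}\int_0^\infty x^{\beta-1}
\Big(1+\frac{2x}d\Big)^{\beta-1}\Big(1+\frac{4x}d\Big)e^{-x-2vx^2/d}\,dx .
\]
The same change of variable with $y=1$ shows that $F(1)=1$. Since
$2(\beta+1)/d\le(4\alpha+6)/d\le8\eps$, we also have
\[
F(0)\le\{1-2(\beta+1)/d\}^{-\beta}\le e^{9\eps\beta}.
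\]
By H\"older's inequality and $1-1/y\le\log y$,
\[
F(1/y)\le F(0)^{1-1/y}F(1)^{1/y}\le y^{9\eps\beta}.
\]
As $\beta(1-9\eps)\ge\alpha+1$, we obtain $\EE(1+\tau)^{-\beta}\le h^{-2\alpha-2}$.
Letting $h$ increase to $|\eta|$ in \eqref{markov} proves \eqref{k1}.

\emph{The unit sphere.} Let $|\eta|=1$. The density of $T$ vanishes before $t_0$.
The occupation density after time $t_0$ is \eqref{green}, with $h=1$, convolved
with the law of $B_{t_0}$. Therefore
\[
\omega\kappa(\eta)\le a\,\EE\min\{1,|\eta+B_{t_0}|^{2-d}\}.
\]
The Gaussian and chi-square tail bounds give
\[
P(2\eta\cdot B_{t_0}<-t_0/4)\le e^{-dt_0/128},\qquad
P(|B_{t_0}|^2<3t_0/4)\le e^{-d/64}.
\]
Outside these two events, $|\eta+B_{t_0}|^2\ge1+t_0/2$, and so
$|\eta+B_{t_0}|^{2-d}\le e^{-(d-2)t_0/6}$. Each of the three bounds is at most
$e^{-dt_0/128}=\eps^4$. Hence $\omega\kappa(\eta)\le3a\eps^4$, which proves
\eqref{k2}.
\end{proof}

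\begin{lemma}\label{lem:cube}
Suppose that $\eps\le\eps_0$. Let $Q\subset\Omega$ be an open cube of volume $|Q|$,
and let $w_Q=\inf_Qw$. As $n\to\infty$, uniformly over finite sets $S$ with
$|S\cap Q|\le n|Q|$,
\[
e(V_S)\ge(b-o(1))\,w_Q\,n^{-r},\qquad b=\eps^{-1}\{1-C\eps\log(1/\eps)\}.
\]
\end{lemma}

\begin{proof}
Put $v=\eps^3$, and define $h$ by $\omega h^d=vn$. Dilate the measures of Lemma
\ref{lem:weight} by $h$, so that $\kappa$ becomes
$\kappa_n(\eta)=\omega\kappa(\eta/h)/(vn)$. Lemma \ref{lem:interp}, applied to
$S\cap Q$, gives a frequency $\xi$ with $|\xi|=h$ and a function $u$ such that
$u=e_\xi$ on $S\cap Q$ and $\int|\hat u|^2/\kappa_n\le n|Q|$. By \eqref{k1},
\begin{equation}\label{ubounds}
\int|u|^2dx\le\frac av|Q|,\qquad
J(u)\le\frac av|Q|\,\omega^r(\theta^2+h^2)^m=\frac av|Q|(vn)^r(1+o(1)).
\end{equation}
Fix a smooth function $\chi$ with compact support in $Q$, such that $0\le\chi\le1$
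and $\int\chi\ge(1-\eps)|Q|$. The function $f=\chi(e_\xi-u)$ vanishes on all of
$S$.

\emph{The penalty of $f$.} We have
$J(\chi u)^{1/2}\le J(u)^{1/2}+O(\Vert u\Vert_{H^{m-1}})$. This is Leibniz's rule
when $\theta=0$. When $\theta>0$, it holds because the commutator of $\chi$ with
the Fourier multiplier $(\theta^2+|\eta|^2)^{m/2}$ has order $m-1$. By
\eqref{ubounds},
\[
\Vert u\Vert_{H^{m-1}}\le\Vert u\Vert_{H^0}^{1/m}\Vert u\Vert_{H^m}^{1-1/m}=o(n^{r/2}).
\]
Also $J(\chi e_\xi)=(vn)^r(\int\chi^2+o(1))$. Therefore
\begin{equation}\label{Jf}
J(f)\le|Q|(vn)^r\big(1+\sqrt{a/v}+o(1)\big)^2 .
\end{equation}

\emph{The size of $f$.} By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\Big|\int\chi u\,\overline{e_\xi}\,dx\Big|^2
\le\frac{|Q|}{v}\int\omega\kappa\Big(\frac{\xi+\zeta}h\Big)|\hat\chi(\zeta)|^2d\zeta
\le6\eps^2|Q|^2+o(1).
\]
The last step uses dominated convergence and \eqref{k2}. It is uniform in $\xi$
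because $\kappa$ is radial. It follows that
$|\int_Qf\,\overline{e_\xi}\,dx|\ge(1-4\eps)|Q|-o(1)$.

By \eqref{ubounds}, $\Pi f$ stays in a bounded subset of a finite dimensional
space. So $\int_Q\Pi f\,\overline{e_\xi}\,dx\to0$ by the Riemann--Lebesgue lemma.
Another application of the Cauchy--Schwarz inequality gives
\begin{equation}\label{sizef}
\Vert f-\Pi f\Vert_2^2\ge w_Q|Q|\{(1-4\eps)^2-o(1)\}.
\end{equation}

Both quadratic forms are additive over the real and imaginary parts of $f$, and
both parts vanish on $S$. So \eqref{eS}, \eqref{Jf} and \eqref{sizef} give
\[
e(V_S)\ge w_Qn^{-r}\left\{\frac{(1-4\eps)^2}{v^{\eps}(\sqrt v+\sqrt a)^2}-o(1)\right\}.
\]
Finally, $v^\eps\le1$ and $(\sqrt v+\sqrt a)^2\le\eps\{1+C\eps\log(1/\eps)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tps}]
Since $\sin(\pi/r)=\sin(\pi\eps/r)$, we have
$\rho(1+\eps)=1/\eps+\log(1/\eps)+O(1)$ as $\eps\to0$. Also, $\rho(r)$ is bounded
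when $r$ is bounded away from one. The upper bound now follows from Theorem
\ref{thm:upper}(c) and \eqref{weyl}.

For the lower bound, decrease $\eps_0$ so that $1\le b\le1/\eps$ in Lemma
\ref{lem:cube}. If $\eps>\eps_0$, the bound is trivial for large $C$. So let
$\eps\le\eps_0$.

Take finitely many disjoint open cubes $Q\subset\Omega$, and let
$c'=\sum_Qw_Q^{1/r}|Q|$. If $|S|\le N$, one of these cubes satisfies
$|S\cap Q|\le n|Q|$ with $n=Nw_Q^{1/r}/c'$. Lemma \ref{lem:cube} gives
$e(V_S)\ge(b-o(1))(c'/N)^r$ as $N\to\infty$. The sum $c'$ can be made arbitrarily
close to $c_\mu$. Therefore
\[
\liminf_{N\to\infty}\,(N/c_\mu)^r\inf_{|S|\le N}e(V_S)\ge b .
\]
We have $N(K)\to\infty$, because $e(V_S)\ge\delta_{|S|+1}>0$. By \eqref{NK} and
\eqref{weyl},
\[
\liminf_{K\to\infty}\frac{N(K)}K\ge b^{1/r}\ge b^{1-\eps}\ge b\,\eps^{\eps}
\ge\frac1\eps-C\log\frac1\eps . \qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:grid}}

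Consider a copy of the lattice that passes through $x_0$ and has $n$ points per
unit volume. Let $S$ be its intersection with $\Omega$. If
$e(V_S)\le\delta_{K+1}$ and $K\to\infty$, then $n\to\infty$ and
$N=|S|\sim n|\Omega|$.

Let $2\xi$ be a shortest nonzero vector of the dual of the dilated lattice, so that
$\omega|\xi|^d=\Delta n$. Take a cube $Q\subset\Omega$ and a nonzero smooth
function $\chi$ with compact support in $Q$. The function
$f(x)=\chi(x)\sin\{2\pi\xi\cdot(x-x_0)\}$ vanishes on $S$, and
\[
J(f)=(\Delta n)^r\Big(\frac12\int\chi^2+o(1)\Big),\qquad
\Vert f-\Pi f\Vert_2^2\ge\frac{w_Q}2\int\chi^2-o(1).
\]
The cube can be chosen with $w_Q$ arbitrarily close to $\sup w$, and
$\sup w\ge(c_\mu/|\Omega|)^r$. Hence $e(V_S)\ge(1-o(1))\{c_\mu/(\Delta N)\}^r$.
Comparing this with \eqref{weyl} gives $N/K\ge1/\Delta-o(1)$. \qed

\end{document}
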